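# Pseudo-outliers and the robustness of projection indices in high dimensions

Claude

*Autonomous unpublished manuscript*

**Summary.** Given $N$ points spanning $P$ dimensions, some sphered projection always places one of them at least $\sqrt P$ from the origin. We ask when the global optimum of a projection index displays such a pseudo-outlier.

We first treat bounded smooth indices, including the Friedman, Hall, natural Hermite and Student's $t$ moment indices with a fixed number of terms. The data consist of large normal clusters with a common covariance and any number of other points, subject to a bound on the total scatter. Suppose that the number of parameters in the projection falls short of the number of clustered points by a fixed fraction of $N$. We prove that, with high probability, the optimal projection keeps every clustered point within $O(\sqrt{\log N})$ of the origin.

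We then treat one-dimensional projections of a normal sample that minimize a convex subquadratic loss with Lipschitz derivative $\psi$. The largest share of the variance carried by one point tends to zero for every limiting ratio $P/N\to\gamma\in(0,1)$ if and only if $\liminf_{x\to\infty}\psi(x)/\sqrt{\log x}=0$.

*Keywords:* Exploratory projection pursuit; Pseudo-outlier; Switch point; Moment index; Exchangeable pair

## 1 Introduction

Projection pursuit (PP) maximizes a projection index over the $p$-dimensional views of $N$ sphered points in $P$ dimensions (Friedman and Tukey, 1974; Jones and Sibson, 1987). The hope is to see clusters, but the result is often a single mass with one point far from it. Friedman (1987a) noticed that such a view exists even for perfectly normal data, because each observation looks extreme in its own direction. These *pseudo-outliers* lie about $\sqrt P$ from the origin, so he expected them to become more troublesome as $P$ grew. Similar artefacts are known as spikes in independent component analysis (Särelä and Vigário, 2003).

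Nason (2001) made the concern quantitative. He defined the *switch point* of an index as the distance at which a view with one outlier overtakes a view with two clusters. He computed switch points for the standard indices and for new ones based on Student's $t$, and set them against the distances of pseudo-outliers for $P=15$ and $P=200$. That experiment compares two chosen one-dimensional views. The question behind it, which he left open together with the case $p>1$, is how often PP actually selects an outlying view when all views compete.

We answer this question for the global optimum, with $P$ allowed to be proportional to $N$.

- Theorem 1 concerns bounded smooth indices, any fixed $p$, and data containing large normal clusters with $pP$ a fixed fraction of $N$ below the number of clustered points. The optimal view has no pseudo-outliers: its clustered points are no more extreme, up to a constant factor, than the largest of $N$ normal variables. The theorem also bounds the clustered points of every other view in terms of its shortfall from the optimum.
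- Theorem 2 concerns convex subquadratic losses, $p=1$ and a normal sample. It gives a necessary and sufficient condition for pseudo-outliers to take over at some ratio $P/N<1$. The critical growth of the loss is $|x|\sqrt{\log|x|}$.

Earlier work on high-dimensional PP describes the empirical distribution of the projected points. Diaconis and Freedman (1984) showed that all views of normal data are nearly normal if $P/N\to0$. For $P/N\to\gamma>0$, Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022) bounded the set of attainable distributions. Montanari and Zhou (2024) and Huang, Sellke and Sun (2026) characterized the distributions reached by message passing and by Lipschitz algorithms. These results do not exclude outliers from the optimal view. A single point is invisible in a weak limit, and a bound valid for all views must allow Friedman's.

Individual fitted values are usually controlled by leave-one-out arguments that use convexity (El Karoui *et al.*, 2013). Montanari and Saeed (2026) analyse non-convex problems in a regime where the optimization landscape is simple. We know of no earlier pointwise bound for the optimal projection at arbitrary $\gamma<1$. Our proofs assume nothing about the landscape and never compute the optimal value.

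Throughout, $|\cdot|$ is the Euclidean norm (or the size of a set), $\|\cdot\|$ is the operator norm and $\Pi_V$ is the orthogonal projection onto $V$. "With high probability" means with probability tending to one as $N\to\infty$.

## 2 An experiment in high dimensions

Let $X$ be an $N\times P$ data matrix with rows $x_i$ and mean $\bar x$.

**Definition 1 (Sphered projections)** *The set of $p$-dimensional sphered projections of $X$ is*
$$\mathcal Z=\mathcal Z(X)=\{Z=(X-\mathbf 1\bar x^T)\Theta:\ \Theta\in\mathbb R^{P\times p},\ Z^TZ=NI_p\}.$$
*The rows of $Z$ are $z_1,\dots,z_N$. For $p=1$ we write $z$ for $Z$, and call $\omega(z)=\max_i z_i^2/N$ its* outlier share.

Let $V$ be the column space of the centred data, and suppose it has dimension $P$. Some diagonal entry of $\Pi_V$, say the $i$th, is at least $P/N$. The projection
$$z=\sqrt N\,\Pi_Ve_i/|\Pi_Ve_i|\quad\text{has}\quad z_i^2\ge P. \tag{1}$$
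This is Friedman's view. In our version of Nason's experiment, the dimension moves in place of the outlier.

**Definition 2 (Switch ratio)** *Take $p=1$ and a normal sample with $P/N\to\gamma\in(0,1)$. An index is* robust at $\gamma$ *if the largest outlier share among its maximizers tends to zero in probability. Its* switch ratio *$\gamma^*$ is the infimum of the $\gamma$ at which it is not robust, or $1$ if there is no such $\gamma$.*

Friedman's warning is justified for the classical moment index $(\kappa_3^2+\kappa_4^2/4)/12$ of Jones and Sibson (1987). Here $\kappa_3$ is the third moment and $\kappa_4=m_4-3$, where $m_4=N^{-1}\sum z_i^4$. The view (1) has $m_4\ge P^2/N$, and every view has $\kappa_3^2\le m_4\le N\omega(z)$. So every maximizer has $\omega\ge\gamma^2-o(1)$, and $\gamma^*=0$.

Making the index bounded is not an obvious cure. After sphering, an outlier with share $\omega$ shrinks all the other points by a factor of about $\sqrt{1-\omega}$, and a bounded index responds to this shrinkage.

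## 3 Bounded indices do not select pseudo-outliers

### 3.1 The indices

**Definition 3 (Bounded smooth index)** *Let $\mathcal G$ be a set of real analytic functions on $\mathbb R^p$ such that*

1. *the functions and their first two derivatives are uniformly bounded;*
2. *$\mathcal G$ is compact under locally uniform convergence;*
3. *$a^T\nabla g$ is not identically zero for any $g\in\mathcal G$ and $a\neq0$.*

*The associated* bounded smooth index *is*
$$I(Z)=\max_{g\in\mathcal G}N^{-1}\sum_{i=1}^N g(z_i).$$

Two families of examples contain most of the indices that Nason compared.

*Moment indices.* The square root of $\sum_{j=1}^J\{N^{-1}\sum_ih_j(z_i)-c_j\}^2$ has the required form, with $\mathcal G=\{\sum_ju_j(h_j-c_j):|u|=1\}$. For $p=1$ and fixed $J$, the conditions hold for:

- the transformed Legendre polynomials of Friedman (1987b);
- the Hermite functions of Hall (1989);
- the natural Hermite index of Cook, Buja and Cabrera (1993);
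- the functions $\cos(2j\arctan x)$ and $\sin(2j\arctan x)$ in Nason's Student's $t$ expansion.

The two Hermite indices qualify for every $p$, because their $h_j$ are linearly independent and vanish at infinity.

*Kernel indices.* Let $\phi_\tau$ be a normal kernel of fixed bandwidth and $\hat f$ the resulting density estimate. Consider $\int(\hat f-f_0)^2w$. Nason's $L^2$ indices take $f_0$ to be the sphered Student's $t$ density and $w=f_0^\alpha$ with $\alpha\in\{0,\frac12,1\}$. The $L^2$ form of the Friedman–Tukey index takes $f_0=0$ and $w=1$.

For a law $F$ with second moment at most $p$, let $u_F$ be $\phi_\tau*F-f_0$ normalized in $L^2(w)$. This is well defined, since $\phi_\tau*F$ extends to an entire function and a $t$ density does not. Put
$$g_F=\phi_\tau*(wu_F)-\int wu_Ff_0 .$$
These functions depend continuously on $F$, which ranges over a weakly compact set. They are analytic and non-constant, have uniformly bounded derivatives of each order, and tend to a limit at infinity. So they satisfy Definition 3. By the Cauchy–Schwarz inequality, the associated index is $\{\int(\hat f-f_0)^2w\}^{1/2}$.

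### 3.2 A bound for every projection

**Definition 4 (Cluster model)** *Fix $\delta>0$ and $\Delta<\infty$. The rows of $X$ are independent, and $n$ of them are called* regular. *The regular rows are divided into clusters, each of size at least $\delta N$. Those in cluster $l$ have distribution $N(m_l,\Sigma)$, with $\Sigma$ positive definite. The other rows are arbitrary fixed points. The means $\mu_i=\mathbb Ex_i$ satisfy*
$$N^{-1}\sum_{i=1}^N(\mu_i-\bar\mu)(\mu_i-\bar\mu)^T\preceq\Delta^2\Sigma .$$

The model includes a single normal sample. It also includes Nason's two clusters in any dimension, with a genuine outlier at any distance $O(\sqrt N)$.

**Theorem 1** *Let $I$ be a bounded smooth index. Suppose that $X$ follows the cluster model, with $P\ge p$ and*
$$pP\le n-\delta N. \tag{2}$$
*There are constants $C$ and $N_0$, depending only on $\mathcal G,p,\delta$ and $\Delta$, with the following property. If $N\ge N_0$ then, with probability at least $1-1/N$,*
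$$|z_i|^2\le C\left[\log N+N\left\{\max_{\mathcal Z}I-I(Z)\right\}\right] \tag{3}$$
*for every $Z\in\mathcal Z$ and every regular row $i$. In particular, every bounded smooth index has switch ratio $\gamma^*=1$.*

The proof is in Appendix A.

Inequality (3) applies to the output of any optimizer whose shortfall from the optimum is known. It also shows that a view in which a regular point carries a fixed share of the variance falls short by a fixed amount. Such a view may beat a particular view of the clusters, as in Nason's experiment, but some other view beats it.

The order $\log N$ is already attained when $P=p=1$. Some condition like (2) is also needed. To see this, take $p=1$, $g(x)=e^{-x^2/2}$ and $P=N-j$. Then $V$ contains a non-zero vector supported on $j+1$ rows, so the optimal view satisfies $\sum_i\{1-g(z_i)\}\le j+1$. Since $1-g(x)\ge x^2/(x^2+2)$, it follows that $\max_iz_i^2\ge N/(j+1)-2$. Thus (3) fails if $N-P=o(N/\log N)$.

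The proof rotates the observations, rather than the variables, by a small random amount. This leaves the distribution of the data unchanged. A pseudo-outlier makes the index very sensitive to the rotation, and reversing the rotation shows that the new optimum must be equally sensitive. We arrange that this can happen only if many randomly chosen points are extreme together, which sphering makes very unlikely.

The use of a pair of data sets with the same law follows Stein (1986). Small random rotations were used in this way for normal approximation by Chatterjee and Meckes (2008).

## 4 How fast may an unbounded index grow?

Many indices in common use are unbounded averages. The best known uses $\log\cosh x$ (Hyvärinen, 1999).

**Definition 5 (Convex subquadratic loss)** *A* convex subquadratic loss *is an even convex function $\rho$, positive except that $\rho(0)=0$, whose derivative $\psi$ is Lipschitz and satisfies $\limsup_{x\to\infty}x\psi(x)/\rho(x)<2$. Put*
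$$R(z)=N^{-1}\sum_{i=1}^N\rho(z_i).$$

Over sphered views, minimizing $R$ looks for heavy tails and maximizing it looks for light tails.

**Theorem 2** *Let $\rho$ be a convex subquadratic loss. Take $p=1$ and a non-singular normal sample with $P/N\to\gamma\in(0,1)$.*

*(a) If $\liminf_{x\to\infty}\psi(x)/\sqrt{\log x}=0$, then the index $-R$ is robust at every $\gamma$.*

*(b) Otherwise there are $\gamma_0<1$ and $\omega_0>0$, depending only on $\rho$, such that for each $\gamma>\gamma_0$, with high probability, every minimizer of $R$ has outlier share at least $\omega_0$.*

*(c) The index $R$ is robust at every $\gamma$.*

The proof is in Appendix B.

Huber's loss and $\log\cosh x$ fall under (a). By (a) and (c), the two-sided contrast $(R-\text{constant})^2$ built from either of them has $\gamma^*=1$. The losses $(1+x^2)^{q/2}-1$ with $1<q<2$ fall under (b), however close $q$ is to $1$. So does the loss with $\psi(x)=\{\log(1+x^2)\}^{1/2}$ for $x\ge0$.

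The critical rate comes from the following balance. Spreading the variance of an outlier over $N/T^2$ points of height about $T$ adds about $\rho(T)/T^2$ to $R$. The freedom to choose those points recovers an amount of order $\sqrt{\log T}/T$. A related concentration of variance on one coordinate occurs for a uniformly distributed point on the intersection of a simplex and a sphere (Chatterjee, 2017).

## 5 Conclusions and further work

For normal clusters under (2), pseudo-outliers cannot take over the global optimum of a bounded smooth index. For convex subquadratic losses and a normal sample, they take over the minimizer at some $\gamma<1$ exactly when $\psi$ eventually grows at least as fast as a multiple of $\sqrt{\log x}$.

The results have limits. They do not say that the optimal view shows the true clusters, since spurious non-normal structure exists when $P$ is proportional to $N$. They do not control a local optimum that is far from the global value. Theorem 1 uses the normality of the clusters and keeps the number of terms, or the bandwidth, fixed. It does not cover the entropy index or Nason's $-\int f^{1-2/(\nu+p)}$. Finally, Theorem 2(b) shows that $\gamma^*<1$ without determining its value.

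## A Proof of Theorem 1

We use two standard facts in both appendices (see Davidson and Szarek, 2001).

- A $1$-Lipschitz function of a standard normal vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- For $a\ge b$, the singular values of an $a\times b$ standard normal matrix lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.

Optimizers are always selected measurably. By randomly relabelling each cluster before the selection and undoing this afterwards, we make the rows of a selected optimizer exchangeable within clusters.

By affine invariance take $\Sigma=I_P$ and $\bar\mu=0$. After rescaling, assume that $|g|$, $|\nabla g|$ and $\|\nabla^2g\|$ are at most $1$ for all $g\in\mathcal G$. Put $H=NI$ and $H^*=\max_{\mathcal Z}H$. In this appendix constants depend only on $\mathcal G,p,\delta,\Delta$, and $N$ is large.

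Let $W\subset\mathbb R^N$ consist of the vectors that vanish on the non-regular rows and sum to zero on each cluster. The vector $\mathbf 1$ and the columns of $\mathbb EX$ lie in $W^\perp$. Hence, for any orthogonal $U$ that is the identity on $W^\perp$,
$$UX\overset{d}{=}X\quad\text{and}\quad\mathcal Z(UX)=U\mathcal Z(X). \tag{4}$$

### A.1 No projection is too concentrated

Part (a) below is a covering argument of the same kind as the information dimension bound of Montanari and Zhou (2022). Write $l(i)$ for the cluster of row $i$.

**Lemma 1 (Spread)** *(a) Let $\mathcal N$ be the intersection of a closed ball with the zero set of a non-zero real analytic function on $\mathbb R^p$. There are $\zeta,c>0$, depending also on $\mathcal N$, such that, with probability at least $1-e^{-cN}$, every $Z\in\mathcal Z$ has at least $\delta N/4$ regular rows at distance more than $\zeta$ from $\mathcal N$.*

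*(b) There is $c_0>0$ such that the following event $\mathcal A$ has probability at least $1-e^{-c_0N}$. For every $Z\in\mathcal Z$, $g\in\mathcal G$, unit vector $a$ and constants $b_l$, at least $c_0N$ regular rows satisfy $|a^T\nabla g(z_i)-b_{l(i)}|\ge c_0$.*

**Proof:** (a) The zero set is the image of a real analytic manifold of dimension at most $p-1$ under a proper analytic map (Bierstone and Milman, 1988, Theorem 0.1). So $\mathcal N$ can be covered by $O(\zeta^{1-p})$ balls of radius $\zeta$, and its $\zeta$-neighbourhood has volume $O(\zeta)$.

We have $\dim W\ge n-1/\delta$. By (2), outside an event of probability $e^{-cN}$, we have $\|X\|\le(\Delta+3)\sqrt N$ and the smallest singular value of $\Pi_WX$ is at least $\delta\sqrt N/4$. Every $Z\in\mathcal Z$ then has rows $\Theta^Tx_i-\xi$, where the singular values of $\Theta$ lie in $[1/C,C]$ and $|\xi|\le C$. Take a $\zeta$-net of the set of such pairs $(\Theta,\xi)$ with at most $(C/\zeta)^{p(P+1)}$ points.

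Suppose that some $Z$ violates (a). The nearest net point gives rows $\tilde z_i$ with $\sum|z_i-\tilde z_i|^2\le C\zeta^2N$. Therefore at least $n-\delta N/2$ regular $\tilde z_i$ lie within $C\zeta$ of $\mathcal N$. For a fixed net point, the regular $\tilde z_i$ are independent with densities at most $C$. The probability that this occurs at some net point is at most
$$(C/\zeta)^{p(P+1)}\,2^n\,(C\zeta)^{n-\delta N/2}\le C^N\zeta^{\delta N/2-p},$$
by (2). This is less than $e^{-N}$ for a small fixed $\zeta$.

(b) It suffices to consider $b_l\in[-2,2]$, so the triples $(g,a,b)$ range over a compact set. Fix a triple. Each function $a^T\nabla g-b_l$ is non-zero, by condition 3 if $b_l=0$ and by the boundedness of $g$ otherwise.

Apply (a) to the product of these functions, with the ball $\{|x|^2\le8p/\delta\}$. At most $\delta N/8$ rows of any $Z$ lie outside that ball. So at least $\delta N/8$ regular rows lie in the compact set of points of the ball at distance at least $\zeta$ from $\mathcal N$. On that set $\min_l|a^T\nabla g-b_l|$ has a positive lower bound.

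Half of this bound holds for all nearby triples. Indeed, given bounded second derivatives, locally uniform convergence in $\mathcal G$ implies locally uniform convergence of gradients. A finite subcover completes the proof. □

### A.2 The effect of one rotation

For a unit vector $u$ and $s\perp u$, let $Q(s,u)=\exp(su^T-us^T)$. This is a rotation through the angle $|s|$ in the plane of $s$ and $u$.

**Lemma 2 (Rotation)** *Let $B$ be a set of $k$ rows. Let $u$ be a unit vector supported on $B$, let $s$ vanish on $B$, and let $O$ be an orthogonal matrix that changes only the rows in $B$. Given $Z$, choose $g$ attaining $H(Z)$, let $G$ have rows $\nabla g(z_i)$, and put $y=Z^Tu$. Suppose that $\Lambda\ge2$, that $|y|^2\le2\Lambda k$, and that*
$$|s|^2\le2/\Lambda,\qquad|Z^Ts|\le\sqrt k,\qquad|G^Ts|\le\sqrt k. \tag{5}$$
*Then $H\{OQ(s,u)Z\}\ge H(Z)+s^TGy-8k$.*

**Proof:** Put $\alpha=|s|$. For $i\notin B$, row $i$ of $OQ(s,u)Z$ is $z_i+s_ib$, where
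$$b=\frac{\sin\alpha}{\alpha}\,y-\frac{1-\cos\alpha}{\alpha^2}\,Z^Ts .$$
Thus $|b-y|\le\alpha^2|y|/6+\sqrt k/2\le\sqrt k$. The rows in $B$ change $\sum g(z_i)$ by at most $2k$. Taylor's theorem on the remaining rows gives
$$H\{OQ(s,u)Z\}\ge H(Z)-2k+s^TGb-\tfrac12\alpha^2|b|^2 .$$
Finally, $|s^TG(b-y)|\le k$ and $\frac12\alpha^2|b|^2\le(2|y|^2+2k)/\Lambda\le5k$. □

### A.3 Induction on the size of the outlier

A *$k$-contrast* is a unit vector with zero sum, supported on at most $k$ rows of one cluster. Let $\Lambda$ be a large constant, to be chosen below. For even $k\ge2$ put
$$q_k=\sup_u\ \mathbb P\left\{\text{some }Z\in\mathcal Z\text{ has }H(Z)\ge H^*-k\text{ and }|Z^Tu|^2\ge\Lambda k\right\},$$
where the supremum is over $k$-contrasts.

**Lemma 3 (Tail bound)** *The constant $\Lambda$ can be chosen so that $q_k\le e^{-k}$ for every even $k\ge2$.*

**Proof:** Since $|Z^Tu|^2\le N$, we have $q_k=0$ for $k>N/\Lambda$. We use downward induction. Let $k\le N/\Lambda$ and assume the bound for all larger even integers.

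The argument uses constants $\epsilon\in(0,1)$, an integer $K\ge2$ and $\beta=\epsilon^2/(32K)$. We require
$$\Lambda\ge\max\{2/c_0,\ 1/\delta,\ (p/\delta)^2,\ (4/\epsilon)^4\}.$$
Fix a $k$-contrast $u$, and a set $B$ of exactly $k$ rows of its cluster containing its support. Let $v$ be a contrast with entries $\pm k^{-1/2}$ on $B$.

*Step 1: an optimal view is small along $v$.* Let $\hat Z$ be an optimal view. We claim that
$$\mathbb P\{|\hat Z^Tv|>\epsilon\sqrt{\Lambda k}\}\le5^ke^{-Kk}+2^k\{p/(\delta\sqrt\Lambda)\}^{\beta k}. \tag{6}$$
The unit contrasts on $B$ have a $\frac12$-net of size at most $5^k$. Apply the bound on $q_{Kk}$ to its members. Outside an event of probability $5^ke^{-Kk}$, we obtain
$$|\hat Z^Tw|\le2\sqrt{K\Lambda k}\,|w|\quad\text{for all zero-sum }w\text{ supported on }B.$$

Let $J=\{i\in B:|\hat z_i|>\Lambda^{1/4}\}$. Since $\sum|\hat z_i|^2=pN$, at most a fraction $p/(\delta\sqrt\Lambda)$ of the cluster exceeds this level. By exchangeability, $\mathbb P(|J|\ge\beta k)$ is at most the second term of (6).

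Suppose that neither exceptional event occurs. Let $v_1$ equal $v$ on $J$, be constant on $B\setminus J$, vanish off $B$ and have zero sum. Then $|v_1|^2\le2|J|/k\le2\beta$. The remainder $v-v_1$ is supported on $B\setminus J$ and has length at most $2$. Hence
$$|\hat Z^Tv|\le2\sqrt{2\beta K\Lambda k}+2\Lambda^{1/4}\sqrt k\le\epsilon\sqrt{\Lambda k},$$
which proves (6).

*Step 2: a second data set.* Let $W'$ consist of the vectors of $W$ that vanish on $B$. Independently of $X$, draw
$$s\sim N\{0,(\Lambda N)^{-1}\Pi_{W'}\}.$$
Let $O$ be the reflection that exchanges $u$ and $v$, or the identity if $u=v$. It changes only the rows in $B$, and it fixes $s$. Put $U=OQ(s,u)$ and $X'=UX$. Then
$$U^{-1}=Q(-s,u)O=OQ(-s,v).$$
By (4), the conditional law of $X'$ given $s$ is the law of $X$. Thus *$s$ is independent of $X$, and $s$ is also independent of $X'$.*

Let $E$ be the event that $\mathcal A$ holds for $X$ and that some $Z\in\mathcal Z(X)$ satisfies
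$$H(Z)\ge H^*-k,\qquad\Lambda k\le|Z^Tu|^2\le2\Lambda k .$$
On $E$, select such a $Z$ as a function of $X$, and define $G$ and $y=Z^Tu$ as in Lemma 2. Select an optimal $Z'\in\mathcal Z(X')$ using only $X'$ and independent relabelling. Define $G'$ correspondingly and put $y'=Z'^Tv$.

Suppose that $E$ occurs, that $|y'|\le\epsilon\sqrt{\Lambda k}$, and that (5) holds for both $(Z,G)$ and $(Z',G')$. We have $UZ\in\mathcal Z(X')$ and $U^{-1}Z'\in\mathcal Z(X)$. Applying Lemma 2 in both directions gives
$$H(Z')\ge H(UZ)\ge H(Z)+s^TGy-8k,$$
$$H(Z)+k\ge H(U^{-1}Z')\ge H(Z')-s^TG'y'-8k .$$
Adding these inequalities,
$$s^TG'y'\ge s^TGy-17k. \tag{7}$$

*Step 3: the two sides of (7).* Given $X$, on $E$, the variable $s^TGy$ is centred normal with variance $|\Pi_{W'}Gy|^2/(\Lambda N)$. With $a=y/|y|$, the event $\mathcal A$ and the bound $k\le c_0N/2$ give
$$|\Pi_{W'}Gy|^2=|y|^2\min_b\sum_{i\text{ regular},\ i\notin B}\{a^T\nabla g(z_i)-b_{l(i)}\}^2\ge\Lambda k\,c_0^3N/2 .$$
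So the variance is at least $c_0^3k/2$. Hence there is $C_1$, depending only on $c_0$, such that
$$\mathbb P(E,\ s^TGy\ge18k)\ge e^{-C_1k}\,\mathbb P(E). \tag{8}$$

Now condition instead on $(Z',G')$. The variable $s^TG'y'$ is centred normal. Since $\|G'\|^2\le N$, its variance is at most $|y'|^2/\Lambda$. Therefore
$$\mathbb P(|y'|\le\epsilon\sqrt{\Lambda k},\ s^TG'y'\ge k)\le e^{-k/(2\epsilon^2)}. \tag{9}$$

Under the appropriate one of these two conditionings, each of $Z^Ts$, $G^Ts$, $Z'^Ts$ and $G'^Ts$ is centred normal with coordinate variances at most $1/\Lambda$. Also $\mathbb P(|s|^2>2/\Lambda)\le e^{-N/8}$. Since $N\ge\Lambda k$, the conditions (5) fail with probability at most $8pe^{-\Lambda k/(2p)}+e^{-\Lambda k/8}$.

*Step 4: closing the induction.* The event defining $q_k$ for $u$ is contained in the union of $E$, the complement of $\mathcal A$, and the event defining $q_{2k}$ for $u$. Combining (6)–(9) gives
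$$
\begin{aligned}
q_k\le e^{-2k}+e^{-c_0\Lambda k}+e^{C_1k}\Big[&e^{-k/(2\epsilon^2)}+5^ke^{-Kk}+2^k\{p/(\delta\sqrt\Lambda)\}^{\beta k}\\
&+8pe^{-\Lambda k/(2p)}+e^{-\Lambda k/8}\Big].
\end{aligned}
$$
Choose $\epsilon$ with $1/(2\epsilon^2)\ge C_1+2$ and $K\ge C_1+2+\log5$. This fixes $\beta$. Then choose $\Lambda$ so large that each of the seven terms is at most $e^{-2k}$ for all $k\ge2$. None of these choices depends on $k$ or $N$. Finally, $7e^{-2k}\le e^{-k}$ for $k\ge2$. □

**Proof:** (of Theorem 1). Apply Lemma 3 to $u=(e_i-e_j)/\sqrt2$, for all pairs $i,j$ in a common cluster and all even $k\ge4\log N$. The probabilities sum to at most $2N^{-2}$.

Outside the union of these events, take any $Z\in\mathcal Z$. Let $k$ be the least even integer that is at least $\max\{4\log N,\ H^*-H(Z)\}$. Then $|z_i-z_j|^2\le2\Lambda k$ within each cluster. Every cluster has a row with $|z_j|^2\le p/\delta$, and (3) follows. □

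## B Proof of Theorem 2

Rescale $\rho$ so that $\psi$ is $1$-Lipschitz. Then $\rho(x)\le x^2/2$ and $\psi^2\le2\rho$. It follows that $\sqrt R$ is $N^{-1/2}$-Lipschitz, and that so is $R$ on the ball of radius $\sqrt N$. Definition 5 provides $q<2$ and $x_0$ such that
$$\rho(tx)\le t^q\rho(x)\qquad(t\ge1,\ x\ge x_0). \tag{10}$$
In particular $\rho(x)=o(x^2)$.

### B.1 Removing the constraint

The space $V$ is a uniformly distributed $P$-dimensional subspace of $\mathbf 1^\perp$. We may therefore take
$$V=\{z:\bar z=0,\ Az=0\},$$
where $A$ is an $m\times N$ standard normal matrix and $m=N-1-P$. This representation, combined with concentration and nets, is standard in the study of random sections of convex bodies (Milman and Schechtman, 1986).

Put $M=\min_{\mathcal Z}R$. With high probability,
$$0<m_0\le M\le1-\gamma, \tag{11}$$
where $m_0$ depends only on $\rho$ and $\gamma$. The lower bound follows from Lemma 1(a) with $\mathcal N=\{0\}$. The upper bound holds because the view (1) has $R\le\rho(\sqrt N)/N+(N-P)/(2N)$.

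With high probability, $\|A\|\le3\sqrt N$ and the $m$ singular values of $A$ restricted to $\mathbf 1^\perp$ exceed $\gamma\sqrt N/3$. Subtracting the mean, projecting onto $V$ and rescaling then shows that every $z$ with $|z|^2=N$ satisfies
$$d(z):=N^{-1/2}\operatorname{dist}(z,\mathcal Z)\le\frac{20}{\gamma}\left(\frac{|Az|}N+|\bar z|\right). \tag{12}$$
Since $\sqrt{R(z)}\ge\sqrt M-d(z)$, we have $R(z)\ge M-2\sqrt M\,d(z)$. Therefore
$$M\le R(z)+L\left(\frac{|Az|}N+|\bar z|\right)\quad\text{whenever }|z|^2=N,\qquad L=\frac{40\sqrt{1-\gamma}}{\gamma}. \tag{13}$$

### B.2 Merging several points into one

For a set $D$ of rows, $r\in[0,1]$ and $b\in\mathbb R^m$, define
$$F_D(r,b)=\min\left\{R(w)+\frac LN\,|Aw+r\sqrt N\,b|+L|\bar w|:\ \operatorname{supp}w\subset D,\ |w|^2=(1-r^2)N\right\}.$$
Let $\bar F_D(r)=\mathbb EF_D(r,a_0)$, where $a_0$ is standard normal and independent of the columns of $A$ indexed by $D$. This depends on $D$ only through $|D|$. It represents the best value available to the rows in $D$ when one extra point carries a share $r^2$ of the variance.

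Write $z_S$ for $z$ with its entries outside $S$ set to zero, and put $\varepsilon_N=\sqrt{(\log N)/N}$.

**Lemma 4 (Merging)** *There is an absolute constant $C_2$ for which the following statements hold with high probability.*

*(i) For a given $D$ and $a_0$ as above, $|F_D(r,a_0)-\bar F_D(r)|\le C_2L\varepsilon_N$ for all $r$.*

*(ii) Fix a family of at most $N$ sets $D$, each with $|D|>N/2$. For every $D$ in the family, every $S$ of size $k\in[1,N/2]$, and every $z\in\mathcal Z$ supported on $D\cup S$,*
$$\bar F_D(r)\le R(z-z_S)+C_2L\left\{r\sqrt{\frac kN\log\frac{eN}k}+\varepsilon_N\right\},\qquad r=\frac{|z_S|}{\sqrt N}.$$

**Proof:** Changing $r$ by at most $N^{-2}$ changes $\bar F_D$ by $O(1/N)$. The same is true of $F_D$ when $\|A\|$ and $|b|$ are $O(\sqrt N)$. So we may restrict $r$ to a grid with that spacing.

The function $F_D$ is $L/\sqrt N$-Lipschitz in $(A,b)$. Concentration and a union bound prove (i). They also show that, for all $r$ in the grid and all $D$ in the family,
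$$\mathbb E_bF_D(r,b)\ge\bar F_D(r)-CL\varepsilon_N, \tag{14}$$
where $\mathbb E_b$ averages over an independent standard normal $b$ with $A$ fixed.

For each $S$ of size $k$, take a $(k/N)$-net of the unit vectors supported on $S$. For given $k$, the number of pairs $(S,u)$ is at most $\exp\{3k\log(eN/k)\}$. For a fixed pair, $Au$ is standard normal and independent of the columns in $D\setminus S$. Moreover $F_{D\setminus S}(r,\cdot)$ is $Lr/\sqrt N$-Lipschitz.

Since $k\log(eN/k)\ge\log N$, a union bound over $k,S,u,r$ and $D$ gives
$$F_{D\setminus S}(r,Au)\ge\mathbb E_bF_{D\setminus S}(r,b)-CLr\sqrt{(k/N)\log(eN/k)} .$$
We also have $F_{D\setminus S}\ge F_D$, so (14) bounds the right-hand side from below.

Given $z$, let $u$ be the net point nearest to $z_S/|z_S|$, or any net point if $z_S=0$. Use $w=z-z_S$ in the minimum defining $F_{D\setminus S}$. Since $Az=0$ and $\bar z=0$, we have $|Aw+r\sqrt NAu|/N\le3rk/N$ and $|\bar w|\le r\sqrt{k/N}$. This proves (ii). □

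**Proof:** (of Theorem 2(b)). Since $\rho(T)\ge(T/2)\psi(T/2)$, there are $c_\rho>0$ and $T_0\ge\max(100,x_0)$ such that
$$\rho(T)\ge c_\rho T\sqrt{\log T}\qquad(T\ge T_0).$$
Use the sets $D_j=\{1,\dots,N\}\setminus\{j\}$, which share a common $\bar F$. Take $a_0=Ae_N$, let $w$ attain $F_{D_N}(r,a_0)$, and put $w+r\sqrt Ne_N$ into (13). By Lemma 4(i),
$$M\le\bar F(r)+\rho(r\sqrt N)/N+CL\varepsilon_N\quad\text{for all }r.$$
Let $z$ be any minimizer and $S$ any set of size $k\in[1,N/2]$. Apply Lemma 4(ii) with $D=D_j$ for some $j\in S$. Combining it with the last display gives, for an absolute constant $C_3$,
$$\sum_{i\in S}\rho(z_i)\le\rho(|z_S|)+C_3L\left\{|z_S|\sqrt{k\log(eN/k)}+\sqrt{N\log N}\right\}. \tag{15}$$

Take $S=\{i:T<|z_i|\le2T\}$ with $T\ge T_0$. Then $k\le N/T^2$ and $|z_S|\le2T\sqrt k$. Choose $k_0$ so that $(2\sqrt k)^q\le k/3$ for all $k\ge k_0$, and suppose that $k\ge\max(k_0,NT^{-3})$.

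By (10), $\rho(|z_S|)\le k\rho(T)/3$. Also $\log(eN/k)\le5\log T$. Take $\gamma$ so close to $1$ that $2\sqrt5\,C_3L\le c_\rho/3$. Then the term of (15) involving $\log(eN/k)$ is also at most $k\rho(T)/3$. The left-hand side is at least $k\rho(T)$, so $kT\sqrt{\log T}\le\sqrt{N\log N}$. In every case, therefore,
$$\frac{|z_S|^2}N\le\frac{4k_0T^2}N+\frac4T+4T\sqrt{\frac{\log N}{N\log T}} .$$
Sum this over $T=T_0,2T_0,4T_0,\dots$ up to $\epsilon\sqrt N$. For the last term, treat $T<N^{1/4}$ and $T\ge N^{1/4}$ separately. The rows with $T_0<|z_i|\le\epsilon\sqrt N$ are seen to carry a share of the variance of at most
$$6k_0\epsilon^2+8/T_0+16\epsilon+o(1).$$
This is less than $1/2$ for a small $\epsilon$ depending only on $\rho$.

For $|x|\le T_0$ we have $x^2\le1/16+T_0^2\rho(x)/\rho(1/4)$. By (11), the rows with $|z_i|\le T_0$ carry a share of at most $1/16+T_0^2(1-\gamma)/\rho(1/4)$. This too is less than $1/2$ for $\gamma$ near $1$. Hence some $|z_i|$ exceeds $\epsilon\sqrt N$, and we may take $\omega_0=\epsilon^2$. □

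### B.3 Splitting one point into many

Constants may now depend on $\rho$, $\gamma$ and $\epsilon$, but not on the parameter $T$ introduced below.

**Lemma 5 (Clearing rows)** *Suppose that, along a subsequence and with probability at least $\epsilon>0$, some minimizer of $R$ has outlier share at least $\epsilon$. Let $B$ be a fixed set of rows with $|B|/N$ below a sufficiently small constant. Then, with probability at least $\epsilon/2-o(1)$, some $z'\in\mathcal Z$ vanishes on $B$, has outlier share at least $\epsilon/4$, and has $R(z')$ within $C|B|/N$ of the minimum. The same statement holds for maximizers and the maximum.*

**Proof:** Select exchangeably an optimizer $z$ with the largest share. Then $\mathbb E|z_B|^2=|B|$. So, with probability at least $\epsilon/2$, both $\omega(z)\ge\epsilon$ and $|z_B|^2\le2|B|/\epsilon$.

If $|B|/N$ is small, then with high probability the submatrix $\Gamma$ of $\Pi_V$ indexed by $B$ satisfies $\Gamma\succeq(\gamma/2)I$. Indeed, centring changes the squared length of a vector supported on $B$ by a fraction of at most $|B|/N$. The bound then follows from the concentration of a random projection, applied to a net of these vectors.

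Put $h=-\Pi_V\Gamma^{-1}z_B$, extending $\Gamma^{-1}z_B$ by zeros. Then $h\in V$, $h_B=-z_B$ and
$$|h|^2=z_B^T\Gamma^{-1}z_B\le4|B|/(\gamma\epsilon).$$
Let $z'=\sqrt N(z+h)/|z+h|$. This vanishes on $B$ and satisfies $|z'-z|\le2|h|$, which gives the claim about its share.

At an optimizer, $\Pi_V\psi(z)=\theta z$ for some scalar $\theta$ with $|\theta|\le1$, where $\psi$ acts coordinatewise. Moreover $z^T(z'-z)=-|z'-z|^2/2$. Taylor's theorem therefore gives $|R(z')-R(z)|\le|z'-z|^2/N\le C|B|/N$. □

**Proof:** (of Theorem 2(a)). Suppose that $-R$ is not robust at $\gamma$, so that the hypothesis of Lemma 5 holds for some $\epsilon$. Fix a large $T$ and put
$$k=2\lfloor N/(2T^2)\rfloor,\qquad\ell=\lfloor T\rfloor .$$
Let $B$ be a fixed set of $(\ell+1)k/2\le N/T$ rows, and let $D$ be its complement. Apply Lemma 4(ii) to the vector $z'$ of Lemma 5, with $S$ consisting of its largest entry. With probability at least $\epsilon/2-o(1)$,
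$$\bar F_D(r)\le M+C/T+o(1)\quad\text{for some }r\text{ with }r^2\ge\epsilon/4. \tag{16}$$

We now use the columns of $A$ indexed by $B$ to construct a better view. Let $\sigma$ be the sum of the first $k/2$ of them. Divide the others into $k/2$ groups of size $\ell$. From each group choose the column having the largest inner product with $\sigma$. Let $v$ equal $k^{-1/2}$ on the first $k/2$ indices, $-k^{-1/2}$ on the chosen indices, and zero elsewhere. Thus $|v|=1$ and $\bar v=0$.

Let $\eta_\ell\sim\sqrt{2\log\ell}$ be the expected maximum of $\ell$ standard normal variables. The component of $\sqrt k\,Av$ along $\sigma$ is $\sqrt{km/2}-k\eta_\ell/2+o_{\mathbb P}(N)$. The component orthogonal to $\sigma$ is conditionally normal with variance $k/2$ in each of $m-1$ directions. Hence, in probability,
$$\frac{|Av|^2}m\to\lambda^2=\frac{(1-t)^2+1}2,\qquad t=\frac{\eta_\ell}{T\sqrt{2(1-\gamma)}} .$$
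For large $T$ we have $0<t<1$, and so $\lambda^2\le1-t/2$.

The law of $Av$ is rotation invariant, and $Av$ is independent of the columns in $D$. Replacing its length by an independent $\chi_m$ variable gives a standard normal vector $a_0$, independent of those columns, with $|Av/\lambda-a_0|=o_{\mathbb P}(\sqrt N)$.

Let $w$ attain $F_D(r,a_0)$, and put
$$z''=\kappa\left(w+r\sqrt N\,v/\lambda\right),\qquad\kappa=(1-r^2+r^2/\lambda^2)^{-1/2}.$$
Then $|z''|^2=N$ and $\kappa\le(1+\epsilon t/8)^{-1/2}\le1-ct$. The $k$ non-zero entries of $z''$ in $B$ have size at most $\sqrt{N/k}$. By convexity, $R(\kappa w)\le\kappa R(w)$. Now (13), Lemma 4(i) and (16) give
$$M\le\kappa F_D(r,a_0)+\frac{\rho(T)}{T^2}+o(1)\le(1-ct)M+\frac CT+\frac{\rho(T)}{T^2}+o(1).$$
All the events used hold together with positive probability for large $N$ in the subsequence. By (11) and $\rho(T)\le T\psi(T)$, we conclude that
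$$c\sqrt{\log T}\le C+\psi(T)$$
for every large $T$. This contradicts the hypothesis of (a). □

**Proof:** (of Theorem 2(c)). Replace $R$ by $-R$ in the definitions of $M$ and $F_D$. By (12), inequality (13) holds for $-R$ with $L=20/\gamma$. Lemma 4 also holds, because its proof used no property of $R$ other than the Lipschitz bound on the ball.

Suppose that $R$ is not robust at $\gamma$. Take $k$ as before, let $B$ be a fixed set of exactly $k$ rows, and let $D$ be its complement. Removing one entry of $z'$ changes $R$ by at most $\rho(\sqrt N)/N=o(1)$. So Lemmas 5 and 4(ii) give, with probability at least $\epsilon/2-o(1)$,
$$\bar F_D(r)\le M+C/T^2+o(1)\quad\text{for some }r\text{ with }r^2\ge\epsilon/4 .$$
Let $v$ be a fixed zero-sum vector with entries $\pm k^{-1/2}$ on $B$, and take $a_0=Av$. Let $w$ attain $F_D(r,a_0)$, and put $w+r\sqrt Nv$ into (13). By Lemma 4(i),
$$M\le\bar F_D(r)-\rho(rT)/T^2+o(1).$$
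Thus $\rho(\sqrt\epsilon\,T/2)\le C$ for every large $T$. This is impossible, since $\rho$ is unbounded. □
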